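\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}

\title{First-Order Stationarity Generically Characterizes Exact Penalization for Non-Lipschitz Nonlinear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact penalization implies the Karush-Kuhn-Tucker (KKT) conditions, but the converse fails even for smooth programs. We show that a converse holds for almost every linear perturbation of the objective function, with the constraints held fixed and allowed to be arbitrarily degenerate. For any lower semi-continuous objective function and almost every such perturbation, each local minimizer with a proximal Lagrange multiplier is a local minimizer of the $\ell_1$ penalty function, with quadratic growth, as soon as the penalty parameter exceeds the norm of the multiplier. For semialgebraic or definable data we obtain a complete first-order criterion: outside a lower dimensional set of perturbations, the penalty is exact if and only if the linearized problem has no descent direction. Finally, for $\ell_p$ and Schatten-$p$ terms with semialgebraic data, we show that an ordinary constraint qualification gives exact penalization without any perturbation once $p$ exceeds an explicit threshold below one. Such a threshold must be exponentially close to one in the dimension.

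\medskip\noindent
{\bf Keywords} Non-Lipschitz program $\cdot$ exact penalization $\cdot$ KKT conditions $\cdot$ genericity $\cdot$ error bound

\smallskip\noindent
{\bf Mathematics Subject Classification} 90C26 $\cdot$ 90C30 $\cdot$ 90C31 $\cdot$ 90C46
\end{abstract}

\section{Introduction}

This paper asks when the non-Lipschitz nonlinear program
\begin{equation}\label{P}
\begin{array}{rl}
\min & f(x)+\Phi(x)-v^Tx\\[2pt]
{\rm s.t.} & g(x)\le0,\quad h(x)=0
\end{array}
\end{equation}
can be replaced by its penalty problem
\begin{equation}\label{Pen}
\min\quad f(x)+\Phi(x)-v^Tx+\rho\left(\|g(x)_+\|_1+\|h(x)\|_1\right).
\end{equation}
Here $f:\R^d\to\R$, $g:\R^d\to\R^n$ and $h:\R^d\to\R^m$ are locally Lipschitz, and $\Phi:\R^d\to(-\infty,\infty]$ is lower semi-continuous. Typical choices of $\Phi$ are the sparsity-inducing terms $\|x\|_p^p$ with $0<p<1$, their matrix analogues, and indicator functions. The parameter $v\in\R^d$ perturbs the objective function only. We say that a local minimizer of problem \eqref{P} \emph{admits an exact penalization} if it is a local minimizer of problem \eqref{Pen} for some $\rho\ge0$.

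Such a minimizer is always a KKT point. For convex programs the converse is true, and any $\rho$ above the norm of a multiplier will do. Without convexity the converse fails, as the problem $\min\{-x^2: x^4=0\}$ shows. The classical theory therefore adds a hypothesis. This is either a local error bound together with a Lipschitz objective function \cite{Clarke}, or a second-order sufficient condition for smooth data \cite{HM}. Exactness is equivalent to calmness \cite{Burke,Dolgopolik}, but calmness concerns all nearby perturbed problems and is not a test on derivatives at the minimizer. For subanalytic data one can always restore exactness by taking a fractional power of the residual \cite{LPR}, at the price of a non-Lipschitz penalty term.

When $\Phi$ is not Lipschitz, an error bound is no longer enough. Guo and Ye \cite{GY}, following \cite{CGLY}, derived KKT conditions for a general $\Phi$ under $\partial^\infty$-quasi-normality or $\partial^\infty$-RCPLD. These are qualification conditions that couple the constraints with the horizon subdifferential of $\Phi$; see \cite{KM,WGWL} for later work on optimality conditions. They obtained exact penalization for two special forms of $\Phi$ and under other hypotheses, namely an error bound for a restricted constraint system or a coderivative version of quasi-normality. Particular sparse recovery models are treated in \cite{CLP,YCX}. These results leave open how much more than first-order stationarity an exact penalization really requires.

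We show that for almost every $v$ it requires nothing more. It is important here that the constraints are not perturbed. The genericity theorems for constrained problems of Spingarn and Rockafellar \cite{SR} and of Drusvyatskiy, Ioffe and Lewis \cite{DIL} also perturb the right-hand sides, which creates a qualification condition but changes the feasible set. The latter paper, like \cite{BDL}, also gives generic quadratic growth on a fixed feasible set. That property alone says nothing about infeasible points, which are what exact penalization is about. Our contributions are the following.

\begin{itemize}
\item For an arbitrary $\Phi$ and almost every $v$, each local minimizer with a proximal multiplier $(\lambda,\mu)$ admits an exact penalization, with quadratic growth, for all $\rho>\|(\lambda,\mu)\|_\infty$ (Theorem \ref{thm:main}). No qualification condition, error bound or second-order condition is assumed. For $C^{1,1}$ data and prox-regular $\Phi$, the KKT conditions and exact penalization are thus equivalent for almost every $v$, with the same penalty threshold as in convex programming.

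\item For definable data we characterize exactness for every lower semi-continuous $\Phi$, regular or not. Outside a set of parameters of dimension less than $d$, a local minimizer admits an exact penalization if and only if the linearized problem has no descent direction (Theorem \ref{thm:tame}).

\item For $\Phi=\sum_i|\omega_i|^p+\delta_\Omega$ with semialgebraic data, we remove the exceptional parameters altogether when $p$ exceeds an explicit threshold $p_0<1$. A local error bound for the original constraints is then sufficient for exact penalization (Theorem \ref{thm:gap}), and the restricted error bound of \cite{GY} is not needed. For data of degree $D$ and a fixed number of terms, the best threshold satisfies $1-p_0=D^{-\Theta(d)}$.
\end{itemize}

Section \ref{sec:pre} collects the results that we quote. Section \ref{sec:stat} introduces the stationarity conditions and gives examples that delimit our hypotheses. Section \ref{sec:gen} proves the two generic theorems, and Section \ref{sec:bridge} treats the bridge penalty.

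\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm, and $\delta_X$ and $\dist_X$ for the indicator and distance functions of a set $X$. ``Almost every'' refers to Lebesgue measure. Throughout,
\[
J:=f+\Phi,\qquad e(x):=\|g(x)_+\|_1+\|h(x)\|_1,\qquad \cF:=\{x:e(x)=0\},
\]
and $\varphi_v(x):=\varphi(x)-v^Tx$ for any function $\varphi$. Thus problem \eqref{Pen} is the minimization of $J_v+\rho e$. Local minimizers are understood to have finite objective value.

Let $\varphi(x^*)$ be finite. We say that $\varphi$ has \emph{quadratic growth} at $x^*$ if $\varphi(x)\ge\varphi(x^*)+\gamma\|x-x^*\|^2$ near $x^*$ for some $\gamma>0$. The proximal subdifferential $\partial^P\varphi(x^*)$ consists of the vectors $\xi$ such that, for some $k\geq0$,
\[
\varphi(x)\ge\varphi(x^*)+\xi^T(x-x^*)-\tfrac k2\|x-x^*\|^2\quad\mbox{for all $x$ near $x^*$}.
\]
It is contained in the regular subdifferential $\hat\partial\varphi(x^*)$, which is contained in the limiting subdifferential $\partial\varphi(x^*)$; see \cite{RW}. The subderivative is
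\[
{\rm d}\varphi(x^*)(w):=\liminf_{t\downarrow0,\ w'\to w}\frac{\varphi(x^*+tw')-\varphi(x^*)}{t}.
\]
If $\varphi$ is Lipschitz near $x^*$ and the directional derivative $\varphi'(x^*;w)$ exists, then this lower limit is a limit and equals $\varphi'(x^*;w)$.

We use Alexandrov's theorem in the following form.

\begin{proposition}[\cite{Mignot}; see also {\cite[Chapters 12--13]{RW}}]\label{prop:alex}
Let $W:\R^d\to\R$ be convex. For almost every $v^*$, the set $\partial W(v^*)$ is a singleton $\{x^*\}$ and there is a symmetric positive semidefinite matrix $H$ such that
\[
\sup_{x\in\partial W(v)}\|x-x^*-H(v-v^*)\|=o(\|v-v^*\|).
\]
\end{proposition}

``Definable'' means definable in a fixed o-minimal structure on the real field. Semialgebraic sets are definable in every such structure, and there is one in which all the functions $|t|^p$ are definable. Locally Lipschitz definable functions are directionally differentiable.

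\begin{proposition}[\cite{vdD,vdDM}; for (ii), {\cite[Chapter 6, Section 2]{vdD}}]\label{prop:tame}
Let $X\subseteq\R^d$ be definable.
\begin{itemize}
\item[\rm(i)] Given a definable function on $X$, one can partition $X$ into finitely many definable $C^1$ submanifolds on each of which the function is $C^1$.
\item[\rm(ii)] If $\{A_x\}_{x\in X}$ is a definable family of closed subsets of $\R^k$, then $X$ has a finite definable partition such that $\{(x,a):x\in X',\ a\in A_x\}$ is closed in $X'\times\R^k$ for each part $X'$.
\item[\rm(iii)] $\dim X<d$ if and only if $X$ has empty interior, if and only if $X$ has measure zero. The union of a definable family of sets of dimension at most $k$, indexed by $X$, has dimension at most $k+\dim X$.
\end{itemize}
\end{proposition}

The last two propositions are needed only in Section \ref{sec:bridge}. The globally subanalytic sets form an o-minimal structure that contains the restrictions of analytic functions to compact boxes.

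\begin{proposition}[\cite{BM,BCR,vdDM}]\label{prop:sub}
\leavevmode
\begin{itemize}
\item[\rm(i)] A globally subanalytic function on $(0,1]$ either vanishes near $0$ or equals $c\tau^\eta(1+o(1))$ as $\tau\downarrow0$, with $c\ne0$ and $\eta$ rational.
\item[\rm(ii)] If $z^0$ lies in the closure of a globally subanalytic set $Z$, then there is an arc $z(\sigma)$, analytic near $\sigma=0$, with $z(0)=z^0$ and $z(\sigma)\in Z$ for small $\sigma>0$.
\item[\rm(iii)] If $Q\ge0$ is continuous and semialgebraic on a compact box and has a nonempty zero set $X$, then $\dist_X^{\,a}\le CQ$ on the box for some $C>0$ and some integer $a\ge2$.
\end{itemize}
\end{proposition}

\begin{proposition}[Gabrielov \cite{Gab}; see also \cite{GV}]\label{prop:gab}
Let $u_1,\dots,u_k$ be holomorphic near $z^0\in\mathbb C^N$, and suppose that each $\partial u_j/\partial z_i$ is a polynomial of degree at most $\alpha$ in $(z,u_1,\dots,u_j)$. Let $P_1,\dots,P_N$ be polynomials of degree at most $\beta$ in $(z,u(z))$ whose coefficients are holomorphic in a parameter $\tau$ near $0$. Then the number of isolated solutions of $P(\cdot,\tau)=0$, $\tau\neq0$, that converge to $z^0$ as $\tau\to0$ is at most
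\[
2^{k(k-1)/2}\beta^N\big(\min\{N,k\}\alpha+N(\beta-1)+1\big)^k.
\]
The point $z^0$ need not be an isolated solution of $P(\cdot,0)=0$.
\end{proposition}

\section{Stationarity conditions}\label{sec:stat}

Denote the Lagrangian of problem \eqref{P} by $\cL_v(x,\lambda,\mu):=J_v(x)+\lambda^Tg(x)+\mu^Th(x)$. Part (a) below is the KKT condition of \cite{GY}.

\begin{definition}
Let $x^*\in\cF$ with $J(x^*)$ finite, and let $(\lambda,\mu)\in\R^n_+\times\R^m$ satisfy $\lambda_ig_i(x^*)=0$ for all $i$.
\begin{itemize}
\item[(a)] We call $(\lambda,\mu)$ a \emph{KKT multiplier}, and $x^*$ a \emph{KKT point}, if
\[
v\in\partial f(x^*)+\partial\Phi(x^*)+\sum_{i=1}^n\lambda_i\partial g_i(x^*)+\sum_{j=1}^m\partial(\mu_jh_j)(x^*).
\]
\item[(b)] We call $(\lambda,\mu)$ a \emph{proximal multiplier} if $0\in\partial^P\cL_v(\cdot,\lambda,\mu)(x^*)$.
\item[(c)] Suppose that $g,h$ are directionally differentiable at $x^*$, and let
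\[
\cK(x^*):=\{w:\ g_i'(x^*;w)\le0\mbox{ if }g_i(x^*)=0,\ \ h'(x^*;w)=0\}=\{w:e'(x^*;w)=0\}.
\]
We call $x^*$ \emph{linearized stationary} if ${\rm d}J(x^*)(w)\ge v^Tw$ for all $w\in\cK(x^*)$.
\end{itemize}
\end{definition}

Note that (c) includes the direction $w=0$, at which the subderivative of a non-Lipschitz function may equal $-\infty$. The following standard implications hold for every $v$.

\begin{proposition}\label{prop:nec}
Suppose that $x^*\in\cF$ is a local minimizer of problem \eqref{Pen}. Then $x^*$ has a KKT multiplier with $\|(\lambda,\mu)\|_\infty\le\rho$. If $g,h$ are directionally differentiable at $x^*$, then $x^*$ is also linearized stationary.
\end{proposition}
\begin{proof}
Fermat's rule and the sum rule \cite[Theorem 10.1, Exercise 10.10]{RW} give
\[
v\in\partial f(x^*)+\partial\Phi(x^*)+\rho\sum_i\partial(g_i)_+(x^*)+\rho\sum_j\partial|h_j|(x^*).
\]
The chain rule for Lipschitz functions then gives the first claim. For the second, let $w\in\cK(x^*)$, $t\downarrow0$ and $w'\to w$. Then
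\[
\frac{J(x^*+tw')-J(x^*)}t\ge v^Tw'-\rho\,\frac{e(x^*+tw')}t\to v^Tw.\qedhere
\]
\end{proof}

For a nonregular $\Phi$, neither kind of multiplier characterizes exactness, even generically.

\begin{example}\label{ex:nonreg}
Let $d=1$, $f=0$ and $h(x)=x$, so that $x^*=0$ solves problem \eqref{P} for every $v$. If $\Phi(x)=\min\{0,x^{1/3}\}$, then $0\in\partial\Phi(0)$ and $\mu=v$ is a KKT multiplier, but the penalty is never exact. If $\Phi(x)=-|x|$, then the penalty is exact for $\rho\ge1+|v|$, but there is no proximal multiplier.
\end{example}

The next example shows that, for general data, regular subgradients and linearized stationarity do not suffice either.

\begin{example}\label{ex:cantor}
Starting from $[0,1]$, remove at stage $k=1,2,\dots$ the open middle fraction $(k+1)^{-2}$ of each remaining interval. The resulting Cantor set $S$ has measure $1/2$. Let $\Phi=0$ and
\[
f(x):=\tfrac12x^2-\dist_S(x)^{3/2},\qquad h(x):=\dist_S(x)^2.
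\]
These functions are strictly differentiable at each $x\in S$, with $f'(x)=x$ and $h'(x)=0$. For $v\in S$, the point $x^*=v$ is therefore a global minimizer, a KKT point, and linearized stationary.

Let $y_k$ be the midpoint of the interval containing $v$ that is split at stage $k$, and let $\ell_k\le2^{1-k}$ be its length. Then $|y_k-v|\le\ell_k/2$ and $\dist_S(y_k)=\ell_k/(2(k+1)^2)$. For any $\rho\geq0$ and all large $k$,
\[
J_v(y_k)+\rho e(y_k)-J_v(v)\le(1+\rho)\ell_k^2-\frac{\ell_k^{3/2}}{2^{3/2}(k+1)^3}<0.
\]
Hence exact penalization fails on a set of parameters of positive measure.
\end{example}

\section{Generic exact penalization}\label{sec:gen}

The key step is the following lemma. It says that a minorant which touches a function at a local minimizer, and is proximally stationary there, is almost always minimized there too. Applying Alexandrov's theorem to a conjugate function is a familiar way to get generic quadratic growth of the function itself; see, e.g., \cite{BDL}. To pass to the minorant, we bound it from below by the paraboloids that support it at the minimizers for neighboring parameters.

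\begin{lemma}\label{lem:contact}
Let $\varphi,\psi:\R^d\to(-\infty,\infty]$ be arbitrary functions with $\varphi\le\psi$. Then almost every $v\in\R^d$ has the following property. If $x$ is a local minimizer of $\psi_v$ with $\varphi(x)=\psi(x)$ and $v\in\partial^P\varphi(x)$, then $\varphi_v$ has quadratic growth at $x$.
\end{lemma}
\begin{proof}
Let $B$ be a closed ball with rational center and radius, and let $k$ be a positive integer. Let $G$ be the set of pairs $(x,v)$ such that $x\in{\rm int}\,B$, $\varphi(x)=\psi(x)<\infty$, and for all $y\in B$,
\begin{align}
\psi(y)&\ge\psi(x)+v^T(y-x),\label{G1}\\
\varphi(y)&\ge\varphi(x)+v^T(y-x)-\tfrac k2\|y-x\|^2.\label{G2}
\end{align}
Every pair $(x,v)$ as in the statement lies in one of these countably many sets. It is therefore enough to fix a nonempty $G$ and to prove the conclusion for the pairs in $G$ whose second component avoids a null set.

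Let $V$ be the set of second components of $G$, and let $W(v):=\sup_{y\in B}\{v^Ty-\psi(y)\}$. For $(x,v)\in G$, inequality \eqref{G1} says that this supremum is attained at $x$, so $W(v)$ is finite and $x\in\partial W(v)$. Since $B$ is bounded, the convex function $W$ is finite everywhere. We discard the null set on which the conclusion of Proposition \ref{prop:alex} fails for $W$. By Rademacher's theorem, we may also discard the points at which $\dist_V$ is not differentiable.

Let $(x^*,v^*)\in G$ with $v^*$ not discarded, and let $H$ be the matrix of Proposition \ref{prop:alex}. Since $\dist_V$ is minimized at $v^*$, its gradient vanishes there, that is,
\begin{equation}\label{dense}
\dist_V(v^*+u)=o(\|u\|).
\end{equation}
For any $(x,v)\in G$, inequality \eqref{G1} for the pair $(x^*,v^*)$ gives $\varphi(x)=\psi(x)\ge\varphi(x^*)+(v^*)^T(x-x^*)$. Inserting this into \eqref{G2} for the pair $(x,v)$, we obtain
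\begin{equation}\label{key}
\varphi_{v^*}(y)-\varphi_{v^*}(x^*)\ge(v-v^*)^T(y-x)-\tfrac k2\|y-x\|^2\qquad\forall y\in B,\ \forall(x,v)\in G.
\end{equation}

Now let $y\to x^*$ with $y\ne x^*$, and put $u:=(H+k^{-1}I)^{-1}(y-x^*)$. By \eqref{dense} we can choose $(x,v)\in G$ with $v-v^*=u+o(\|u\|)$. Since $x\in\partial W(v)$, we have $x-x^*=Hu+o(\|u\|)$, and hence $y-x=k^{-1}u+o(\|u\|)$. Then \eqref{key} becomes
\[
\varphi_{v^*}(y)-\varphi_{v^*}(x^*)\ge\frac1{2k}\|u\|^2+o(\|u\|^2).
\]
As $\|u\|\ge\|y-x^*\|/(\|H\|+k^{-1})$, this is quadratic growth at $x^*$.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:main}
For almost every $v\in\R^d$, the following holds at every local minimizer $x^*$ of problem \eqref{P}.
\begin{itemize}
\item[\rm(a)] These statements are equivalent:
\begin{itemize}
\item[\rm(i)] $x^*$ admits an exact penalization;
\item[\rm(ii)] $J_v+\rho e$ has quadratic growth at $x^*$ for some $\rho\geq0$;
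\item[\rm(iii)] $v\in\partial^P(J+\rho e)(x^*)$ for some $\rho\geq0$.
\end{itemize}
\item[\rm(b)] For every proximal multiplier $(\lambda,\mu)$ at $x^*$ and every $\varepsilon>0$, the function
\begin{equation}\label{sharp}
x\mapsto\cL_v(x,\lambda,\mu)+\varepsilon\Big(\sum_{i=1}^n\lambda_i|g_i(x)|+\sum_{j=1}^m|\mu_jh_j(x)|\Big)
\end{equation}
has quadratic growth at $x^*$. In particular, so does $J_v+\rho e$ for every $\rho>\|(\lambda,\mu)\|_\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
For each compact box $\Lambda\subseteq\R^n_+\times\R^m$ with rational vertices, possibly degenerate, let
\[
\varphi^\Lambda(x):=J(x)+\max_{(\alpha,\beta)\in\Lambda}\{\alpha^Tg(x)+\beta^Th(x)\}.
\]
The maximum is nonpositive on $\cF$, so $\varphi^\Lambda\le\psi:=J+\delta_\cF$. There are countably many such boxes. Hence almost every $v$ has the property of Lemma \ref{lem:contact} for all the pairs $(\varphi^\Lambda,\psi)$ at once. Fix such a $v$ and a local minimizer $x^*$ of $\psi_v$.

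(a) The implications (ii)$\Rightarrow$(i)$\Rightarrow$(iii) are clear. If (iii) holds, it still holds when $\rho$ is increased to an integer. Then $J+\rho e=\varphi^\Lambda$ for $\Lambda=[0,\rho]^n\times[-\rho,\rho]^m$, and Lemma \ref{lem:contact} gives (ii).

(b) We may assume that $\varepsilon\le1$. Choose a rational box $\Lambda$ containing $(\lambda,\mu)$ such that
\[
|\alpha_i-\lambda_i|\le\varepsilon\lambda_i,\qquad|\beta_j-\mu_j|\le\varepsilon|\mu_j|\qquad\forall(\alpha,\beta)\in\Lambda,\ \forall i,j.
\]
The sides of $\Lambda$ that correspond to zero multipliers reduce to $\{0\}$. By complementarity, $\varphi^\Lambda(x^*)=J(x^*)=\psi(x^*)$. Moreover $\varphi^\Lambda_v\ge\cL_v(\cdot,\lambda,\mu)$ with equality at $x^*$, so $v\in\partial^P\varphi^\Lambda(x^*)$. By Lemma \ref{lem:contact}, $\varphi^\Lambda_v$ has quadratic growth at $x^*$. The function \eqref{sharp} lies between $\varphi^\Lambda_v$ and $J_v+(1+\varepsilon)\|(\lambda,\mu)\|_\infty\,e$, and all three agree at $x^*$. Both claims follow.
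\end{proof}

Part (b) recovers a feature of convex programs: deleting the constraints with zero multipliers does not destroy local optimality. Example \ref{ex:cantor} shows that proximal subgradients cannot be replaced by regular ones, and the example in the introduction shows that the null set cannot be dropped.

The hypothesis on $\Phi$ in the next result holds for all prox-regular functions, including convex functions, $\|x\|_p^p$ with $0<p<1$, and $\|x\|_0$.

\begin{corollary}\label{cor:kkt}
Suppose that $f,g,h$ have locally Lipschitz gradients and that $\partial\Phi=\partial^P\Phi$. Then for almost every $v$, a local minimizer of problem \eqref{P} admits an exact penalization if and only if it is a KKT point. In that case the infimum of the exact penalty parameters equals the infimum of $\|(\lambda,\mu)\|_\infty$ over the KKT multipliers.
\end{corollary}
\begin{proof}
Under these hypotheses every KKT multiplier is a proximal multiplier. Apply Theorem \ref{thm:main}(b) and Proposition \ref{prop:nec}.
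\end{proof}

In this setting, any condition that guarantees the KKT conditions also guarantees exact penalization for almost every $v$. This applies to $\partial^\infty$-quasi-normality and $\partial^\infty$-RCPLD \cite{GY}. When $\Phi=0$ it applies even to Guignard's constraint qualification, which does not imply an error bound.

By Example \ref{ex:nonreg}, neither kind of multiplier gives a characterization for a general $\Phi$. Our second main result shows that linearized stationarity does when the data are definable. Example \ref{ex:cantor} shows that definability cannot be dropped. The dimension count in Step 2 is of the kind used for generic strict complementarity in \cite{BDL,DIL}.

\begin{theorem}\label{thm:tame}
Suppose that $f,g,h,\Phi$ are definable. Then there is a definable set $\cE\subseteq\R^d$ with $\dim\cE<d$ such that, for every $v\notin\cE$ and every local minimizer $x^*$ of problem \eqref{P}, the following statements are equivalent:
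\begin{itemize}
\item[\rm(i)] $x^*$ admits an exact penalization;
\item[\rm(ii)] $J_v+\rho e$ has quadratic growth at $x^*$ for some $\rho\geq0$;
\item[\rm(iii)] $x^*$ is linearized stationary.
\end{itemize}
\end{theorem}
\begin{proof}
The set of $v$ for which (i) and (ii) differ at some local minimizer is definable. It is null by Theorem \ref{thm:main}, so it has dimension less than $d$, and we include it in $\cE$. Proposition \ref{prop:nec} gives (i)$\Rightarrow$(iii). It remains to prove (iii)$\Rightarrow$(i).

\emph{Step 1: a partition of the feasible set.} For $x\in\cF\cap{\rm dom}\,J$, let $A_x\subseteq\R^{d+3}$ be the closure of
\[
\{(w,\alpha,\beta,t):\ t>0,\ \ J(x+tw)\le J(x)+t\alpha,\ \ e(x+tw)\le t\beta\}.
\]
This is a definable family, and by the definitions of $\cK(x)$ and of the subderivative,
\begin{equation}\label{fiber}
(w,\alpha,0,0)\in A_x\quad\Longrightarrow\quad w\in\cK(x)\ \mbox{ and }\ {\rm d}J(x)(w)\le\alpha.
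\end{equation}
By Proposition \ref{prop:tame}(ii) and then (i), we can partition $\cF\cap{\rm dom}\,J$ into finitely many definable $C^1$ submanifolds $\cM$ such that $J|_\cM$ is $C^1$ and
\begin{equation}\label{closed}
\{(x,a):x\in\cM,\ a\in A_x\}\ \mbox{ is closed in }\ \cM\times\R^{d+3}.
\end{equation}

\emph{Step 2: the exceptional set.} For $x\in\cM$, let $C(x)$ be the set of $v$ for which $x$ is linearized stationary. A vector $w$ in the tangent space $T_x\cM$ is the velocity of a curve in $\cM\subseteq\cF$. Hence $w\in\cK(x)$ and ${\rm d}J(x)(w)\le D(J|_\cM)(x)w$. Applying this to $w$ and to $-w$ shows that $C(x)$ lies in the affine space
\[
\Pi(x):=\{v:\ v^Tw=D(J|_\cM)(x)w\ \ \forall w\in T_x\cM\}.
\]
This space is parallel to $(T_x\cM)^\perp$ and has dimension $d-\dim\cM$. Let $C^\circ(x)$ be the interior of $C(x)$ relative to $\Pi(x)$. The definable set $C(x)\setminus C^\circ(x)$ has empty interior in $\Pi(x)$, so it is empty or has dimension less than $d-\dim\cM$. By Proposition \ref{prop:tame}(iii), the union of these sets over $x\in\cM$ has dimension less than $d$. We add these finitely many unions to $\cE$.

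\emph{Step 3: exactness.} Let $v\notin\cE$, and let $x^*\in\cM$ be a linearized stationary local minimizer. Then $v\in C^\circ(x^*)$. So there is $\gamma>0$ such that $v+\gamma w/\|w\|\in C(x^*)$ for all nonzero $w\in(T_{x^*}\cM)^\perp$. Together with $v\in C(x^*)$, which covers $w=0$, this gives
\begin{equation}\label{strict}
{\rm d}J(x^*)(w)\ge v^Tw+\gamma\|w\|\qquad\forall w\in\cK(x^*)\cap(T_{x^*}\cM)^\perp.
\end{equation}

Suppose that (i) fails. Then there are points $y^k\to x^*$ with $J_v(y^k)+ke(y^k)<J_v(x^*)$. For large $k$, the point $y^k$ has a nearest point $x^k$ in $\cM$. We have $x^k\to x^*$ and $y^k-x^k\perp T_{x^k}\cM$. Since $x^k$ is feasible, $J_v(x^k)\ge J_v(x^*)$ for large $k$. With $\Delta_k:=J(y^k)-J(x^k)$, it follows that
\begin{equation}\label{viol}
\Delta_k+ke(y^k)<v^T(y^k-x^k).
\end{equation}
In particular, $y^k\ne x^k$ and $\limsup\Delta_k\le0$. Also $\liminf\Delta_k\ge0$, because $J$ is lower semi-continuous and $J|_\cM$ is continuous. Thus $t_k:=\|y^k-x^k\|+|\Delta_k|$ is positive and tends to $0$. Put
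\[
(w^k,\alpha_k,\beta_k):=t_k^{-1}\big(y^k-x^k,\ \Delta_k,\ e(y^k)\big),
\]
so that $(w^k,\alpha_k,\beta_k,t_k)\in A_{x^k}$. Along a subsequence, $(w^k,\alpha_k)\to(w,\alpha)$ with $\|w\|+|\alpha|=1$ and $w\perp T_{x^*}\cM$. By \eqref{viol} we have $\alpha_k+k\beta_k<v^Tw^k$, so $\beta_k\to0$ and $\alpha\le v^Tw$. Now \eqref{closed} gives $(w,\alpha,0,0)\in A_{x^*}$. By \eqref{fiber} and \eqref{strict},
\[
v^Tw+\gamma\|w\|\le{\rm d}J(x^*)(w)\le\alpha\le v^Tw.
\]
This forces $w=0$ and $\alpha=0$, which contradicts $\|w\|+|\alpha|=1$.
\end{proof}

\begin{corollary}\label{cor:tame}
Suppose that the data are definable, $v\notin\cE$, and $x^*$ is a local minimizer of problem \eqref{P}.
\begin{itemize}
\item[\rm(a)] If $f,g,h$ are $C^1$ and $\partial\Phi(x^*)=\hat\partial\Phi(x^*)$, then $x^*$ admits an exact penalization if and only if it is a KKT point.
\item[\rm(b)] If $\Phi$ is Lipschitz near $x^*$ and $\cK(x^*)$ is the tangent cone of $\cF$ at $x^*$ (Abadie's constraint qualification), then $x^*$ admits an exact penalization.
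\end{itemize}
\end{corollary}
\begin{proof}
In (a), a KKT multiplier gives $\xi\in\hat\partial\Phi(x^*)$ with $(\nabla f(x^*)+\xi)^Tw\ge v^Tw$ on $\cK(x^*)$. Since ${\rm d}J(x^*)(w)\ge(\nabla f(x^*)+\xi)^Tw$, the point $x^*$ is linearized stationary. In (b), local optimality gives $J'(x^*;w)\ge v^Tw$ on the tangent cone, with the same conclusion. Apply Theorem \ref{thm:tame} and Proposition \ref{prop:nec}.
\end{proof}

These local results become global by the usual localization argument \cite{Dolgopolik}. Suppose that problem \eqref{P} has a finite optimal value $J^*$, that $J_v+\rho_0e$ has bounded level sets for some $\rho_0$, and that every global minimizer admits an exact penalization. If there were points $y^k$ with $J_v(y^k)+ke(y^k)<J^*$ for all $k$, they would cluster at a global minimizer and contradict exactness there. Hence $J_v+\rho e\ge J^*$ for some $\rho$, and for all larger penalty parameters problems \eqref{P} and \eqref{Pen} have the same global minimizers.

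\section{Exact penalization for the bridge penalty}\label{sec:bridge}

In this section
\begin{equation}\label{bridge}
\Phi(x):=\sum_{i=1}^s|\omega_i(x)|^p+\delta_\Omega(x),\qquad0<p<1,
\end{equation}
where $\omega$ is locally Lipschitz, $\Omega$ is closed, and $f,g,h,\omega,\Omega$ are semialgebraic. This includes $\ell_p$ and group sparsity terms. It also includes Schatten-$p$ terms, for which the $\omega_i$ are singular values. We say that the \emph{local error bound} holds at $x^*\in\cF\cap\Omega$ if, for some $\kappa>0$,
\begin{equation}\label{EB}
\dist_{\cF\cap\Omega}(x)\le\kappa e(x)\quad\mbox{for all $x\in\Omega$ near $x^*$}.
\end{equation}
This is a constraint qualification in the usual sense, since it involves neither $f$ nor $\omega$. In contrast, the error bound assumed in \cite[Section 5]{GY} is for a system that also contains the equation $\omega_i(x)=0$ whenever $\omega_i(x^*)=0$.

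Given a local minimizer $x^*$ of problem \eqref{P}, let $\cI:=\{i:\omega_i(x^*)\ne0\}$ and
\[
\theta(x):=f(x)-v^Tx+\sum_{i\in\cI}|\omega_i(x)|^p-J_v(x^*),\qquad R(x):=e(x)+\sum_{i\notin\cI}|\omega_i(x)|.
\]
Both functions are Lipschitz near $x^*$ and vanish at $x^*$. Part (ii) of the next lemma is the mechanism used in \cite{CLP,GY}.

\begin{lemma}\label{lem:reduce}
\leavevmode
\begin{itemize}
\item[\rm(i)] If \eqref{EB} holds, then $\theta\ge-CR^p$ on $\Omega$ near $x^*$ for some $C>0$.
\item[\rm(ii)] If $\theta\ge-\rho R$ on $\Omega$ near $x^*$, then $x^*$ is a local minimizer of problem \eqref{Pen}.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $\ell$ be a Lipschitz constant of $\theta$ and of the $\omega_i$ near $x^*$. For $x\in\Omega$ near $x^*$, choose $y\in\cF\cap\Omega$ with $\|y-x\|\le\kappa e(x)\le\kappa R(x)$. Local optimality gives
\[
0\le\theta(y)+\sum_{i\notin\cI}|\omega_i(y)|^p\le\theta(x)+\ell\kappa R(x)+s(1+\ell\kappa)^pR(x)^p,
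\]
and $R\le R^p$ near $x^*$. Part (ii) holds because $|t|^p\ge\rho|t|$ for small $t$.
\end{proof}

We first apply Theorem \ref{thm:tame}. We use the condition that, for each $x\in\Omega$ and $w\in\R^d$, each of the functions $c=g_i,h_j,\omega_i,\dist_\Omega$ satisfies
\begin{equation}\label{exp}
c(x+tw)=c(x)+tc'(x;w)+O(t^2)\quad\mbox{as }t\downarrow0.
\end{equation}
This holds for $C^2$ functions and their finite maxima and minima. By Rellich's theorem on analytic perturbation of eigenvalues, it holds for singular values of $C^2$ matrix functions. It holds for $\dist_\Omega$ when $\Omega$ is a finite union of polyhedra, the positive semidefinite cone, or the set of matrices of rank at most a given number. The Taylor estimate behind the exponent $1/2$ below is known from the theory of lower-order penalty functions \cite{YM,MY}.

\begin{corollary}\label{cor:half}
Let $p>1/2$ and suppose that \eqref{exp} holds. Then for all $v$ outside a set of dimension less than $d$, every local minimizer of problem \eqref{P} that satisfies \eqref{EB} admits an exact penalization.
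\end{corollary}
\begin{proof}
By Theorem \ref{thm:tame}, it suffices to check linearized stationarity. Let $w\in\cK(x^*)$ with ${\rm d}J(x^*)(w)<\infty$. Since $\theta$ is Lipschitz and $p<1$, we must have $\dist_\Omega'(x^*;w)=0$ and $\omega_i'(x^*;w)=0$ for $i\notin\cI$. By \eqref{exp} there are points $x(t)=x^*+tw+O(t^2)$ in $\Omega$, and they satisfy $R(x(t))=O(t^2)$. Lemma \ref{lem:reduce}(i) gives $\theta(x(t))\ge-O(t^{2p})$. Hence ${\rm d}J(x^*)(w)-v^Tw\ge\theta'(x^*;w)\ge0$.
\end{proof}

The restriction on $p$ is needed. If $p\le1/2$ and $0<|v_1|<1$, then the origin is a local minimizer of $|x_2|^p-v^Tx$ subject to $x_2-x_1^2=0$, but it does not minimize any penalty function locally on the line $x_2=0$.

We now remove the exceptional set. By Lemma \ref{lem:reduce}, we must improve the exponent $p$ in the inequality $\theta\ge-CR^p$ to $1$. The next lemma shows that this improvement is automatic when $p$ is close to $1$. Since $\theta$ itself depends on $p$, the estimate has to be uniform in $p$. We bound the denominator of a Puiseux exponent by counting conjugate complex branches, a device used for polar curves in \cite{Gab}. For integers $N\ge1$, $D\ge2$ and $s\ge0$, let
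\[
M(N,D,s):=4^{s^2}(2D)^N(2ND+1)^{2s}.
\]

\begin{lemma}\label{lem:gap}
Let $X=\{z\in\R^N:q_j(z)\le0,\ j=1,\dots,l\}$ be nonempty and compact, where the $q_j$ are polynomials of degree at most $D$. Suppose that $z_1,\dots,z_r$ are positive on $X$, where $0\le r\le s$. Let $\tilde\theta(z)$ be the sum of $z_1^p+\dots+z_r^p$ and an affine function, and let $\tilde R$ be affine and nonnegative on $X$. Assume that $1-\frac1{2M}\le p<1$, where $M:=M(N,D,s)$. If $\tilde\theta\ge-C\tilde R^p$ on $X$ for some $C>0$, then $\tilde\theta\ge-\rho\tilde R$ on $X$ for some $\rho\geq0$.
\end{lemma}
\begin{proof}
Suppose that there is no such $\rho$.

\emph{Step 1: a rational exponent.} For $\tau\in(0,1]$, let $V(\tau):=\min_X\{\tilde\theta+\tilde R^2/\tau\}$. The hypothesis gives
\[
V(\tau)\ge\inf_{u\ge0}\{u^2/\tau-Cu^p\}=-C_1\tau^{p/(2-p)}
\]
for some $C_1>0$. On the other hand, there are $z^k\in X$ with $\tilde\theta(z^k)<-k\tilde R(z^k)$. The numbers $\tau_k:=\tilde R(z^k)$ are positive by the hypothesis, and they tend to $0$ because $\tilde\theta$ is bounded. They satisfy $V(\tau_k)<-(k-1)\tau_k$. Since $V$ is globally subanalytic, Proposition \ref{prop:sub}(i) gives
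\begin{equation}\label{puiseux}
V(\tau)=c\tau^\eta(1+o(1)),\qquad c<0,\quad\eta\in\mathbb Q,\quad\frac p{2-p}\le\eta<1.
\end{equation}
Let $b$ be the denominator of $\eta$ in lowest terms. We will show that $b\le M$. Then $p/(2-p)\le1-1/M$, that is, $p\le1-1/(2M-1)$, contrary to the assumption on $p$.

\emph{Step 2: removing the constraints.} Let $U$ be a compact box that contains $X$ in its interior and on which $z_1,\dots,z_r$ are positive. Let $Q:=\sum_j(q_j)_+^2$. By Proposition \ref{prop:sub}(iii), $\dist_X^{\,a}\le C_2Q$ on $U$ for an integer $a\ge2$. Put $L:=2a-1$. For a fixed vector $w$, to be chosen in Step 3, define
\[
G_\tau(z):=\tilde\theta(z)+\frac{\tilde R(z)^2}\tau+\frac{Q(z)}{\tau^L}-\tau w^Tz.
\]
The function $\tilde\theta+\tilde R^2/\tau$ is Lipschitz on $U$ with a constant $C_3/\tau$. Writing $\dist_X(z)=\tau^2u$, we get for $z\in U$
\[
G_\tau(z)+\tau w^Tz\ge V(\tau)+\tau\big(u^a/C_2-C_3u\big)\ge V(\tau)-C_4\tau.
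\]
Since $Q=0$ on $X$, we also have $\min_UG_\tau\le V(\tau)+O(\tau)$. As $\eta<1$, it follows from \eqref{puiseux} that
\begin{equation}\label{minG}
\min_UG_\tau=c\tau^\eta(1+o(1)).
\end{equation}
The minimizers satisfy $Q(z)=O(\tau^L)$, so they lie in the interior of $U$ for small $\tau$.

\emph{Step 3: an arc of nondegenerate critical points.} For $S\subseteq\{1,\dots,l\}$, define $G^S_\tau$ like $G_\tau$ but with $\sum_{j\in S}q_j^2$ in place of $Q$. By Sard's theorem, we can choose $w$ so that all critical points of $G^S_{1/k}$ in ${\rm int}\,U$ are nondegenerate, for every $S$ and every positive integer $k$. At any point $z$, the $C^1$ function $G_\tau$ has the same value and gradient as $G_\tau^S$ with $S=\{j:q_j(z)>0\}$. Hence for some $S$ the globally subanalytic set
\[
Z:=\Big\{(z,\tau)\in U\times(0,1]:\ \nabla G^S_\tau(z)=0,\ \ \det\nabla^2G^S_\tau(z)\ne0,\ \ G^S_\tau(z)=\min_UG_\tau\Big\}
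\]
has a limit point $(z^0,0)$. Proposition \ref{prop:sub}(ii) gives an analytic arc $(z(\sigma),\tau(\sigma))$ that starts at $(z^0,0)$ and lies in $Z$ for small $\sigma>0$. After an analytic change of parameter, $\tau(\sigma)=\sigma^\nu$ for a positive integer $\nu$.

\emph{Step 4: counting conjugate arcs.} The map $P(z,\tau):=\tau^L\nabla G^S_\tau(z)$ extends holomorphically to a complex neighborhood of $(z^0,0)$. By the identity theorem, $P(z(\sigma),\sigma^\nu)=0$ for all small complex $\sigma$. The holomorphic function $\det\nabla_zP(z(\sigma),\sigma^\nu)$ is not identically zero, so it is nonzero for small $\sigma\ne0$. The function $G^S_{\sigma^\nu}(z(\sigma))$ is meromorphic at $\sigma=0$, and its leading term is determined by \eqref{minG}. Thus $\nu\eta$ is an integer and
\[
G^S_{\sigma^\nu}(z(\sigma))=c\sigma^{\nu\eta}(1+o(1))\quad\mbox{as $\sigma\to0$ in $\mathbb C$}.
\]
Let $\zeta_j:=\exp(2\pi{\rm i}j/\nu)$ for $j=0,\dots,b-1$. Each point $z(\zeta_j\sigma)$ is an isolated solution of the same system $P(\cdot,\sigma^\nu)=0$, and it tends to $z^0$ as $\sigma\to0$. The value of $G^S_{\sigma^\nu}$ at this point is $c\exp(2\pi{\rm i}j\eta)\sigma^{\nu\eta}(1+o(1))$. The $b$ numbers $\exp(2\pi{\rm i}j\eta)$ are distinct, so these $b$ solutions are distinct for small $\sigma\neq0$.

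The functions $z_1^{-1},z_1^{p-1},\dots,z_r^{-1},z_r^{p-1}$ satisfy the hypothesis of Proposition \ref{prop:gab} with $k=2r$ and $\alpha=2$, whatever the value of $p$. The components of $P$ are polynomials of degree at most $2D-1$ in $z$ and these functions, with coefficients polynomial in $\tau$. Therefore
\[
b\le2^{r(2r-1)}(2D-1)^N\big(2N+N(2D-2)+1\big)^{2r}\le M.\qedhere
\]
\end{proof}

To measure the complexity of the data, consider the closed semialgebraic set
\[
\Gamma:=\{(x,y,t,u)\in\Omega\times\R\times\R^s\times\R:\ y\ge f(x),\ \ t_i\ge|\omega_i(x)|\ \forall i,\ \ u\ge e(x)\}.
\]
By \cite[Theorem 2.7.2]{BCR}, it is a finite union of sets defined by finitely many non-strict polynomial inequalities. We say that the data have \emph{degree at most} $D\ge2$ if these polynomials can be chosen of degree at most $D$. This is the case, for instance, when $f,g,h,\omega$ are polynomials of degree at most $D$ and $\Omega$ is a finite union of polyhedra.

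\begin{theorem}\label{thm:gap}
Let $\Phi$ be given by \eqref{bridge}, with semialgebraic data of degree at most $D$, and let
\[
1-\frac1{2M(d+s+2,D,s)}\le p<1.
\]
Then for every $v\in\R^d$, every local minimizer of problem \eqref{P} at which the local error bound \eqref{EB} holds admits an exact penalization.
\end{theorem}
\begin{proof}
Let $x^*$ be such a minimizer, and put $z(x):=(x,f(x),|\omega_1(x)|,\dots,|\omega_s(x)|,e(x))$. Choose a closed box $B$ centered at $z(x^*)$ so small that $t_i>0$ on $B$ for $i\in\cI$, and that Lemma \ref{lem:reduce}(i) applies to the $x$-component of every point of $\Gamma\cap B$. For $z=(x,y,t,u)\in B$, define
\[
\tilde\theta(z):=y-v^Tx+\sum_{i\in\cI}t_i^p-J_v(x^*),\qquad\tilde R(z):=u+\sum_{i\notin\cI}t_i.
\]
On $\Gamma\cap B$ we have $\tilde R(z)\ge R(x)\ge0$ and
\[
\tilde\theta(z)\ge\theta(x)\ge-CR(x)^p\ge-C\tilde R(z)^p.
\]
Up to the order of the coordinates, $\Gamma\cap B$ is a finite union of sets $X$ as in Lemma \ref{lem:gap} with $N=d+s+2$. Hence $\tilde\theta\ge-\rho\tilde R$ on $\Gamma\cap B$ for some $\rho$. For $x\in\Omega$ near $x^*$ we have $z(x)\in\Gamma\cap B$, $\tilde\theta(z(x))=\theta(x)$ and $\tilde R(z(x))=R(x)$. Lemma \ref{lem:reduce}(ii) completes the proof.
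\end{proof}

The threshold does not depend on the coefficients of the data, on the number of constraints, or on the minimizer. It is very close to $1$, and the following example shows that this is unavoidable.

\begin{example}\label{ex:chain}
Let $d=2l+1$ with $l\ge1$, let $D\ge2$, and put $k:=D^l$. With the convention $y_0:=1$, consider the following problem in the variables $x_0,\dots,x_l,y_1,\dots,y_l$:
\[
\begin{array}{rl}
\min&|x_l|^p-y_l\\[2pt]
{\rm s.t.}&x_i-x_{i-1}^D=0,\quad y_i-y_{i-1}x_{i-1}^{D-1}=0,\qquad i=1,\dots,l.
\end{array}
\]
The data have degree at most $D$, and $s=1$. The constraint gradients are linearly independent everywhere, so \eqref{EB} holds. Feasible points satisfy $x_l=x_0^k$ and $y_l=x_0^{k-1}$. Thus the origin is a local minimizer whenever $p\le1-1/k$.

Take the feasible point with $x_0=t>0$ and replace its coordinate $x_l$ by $0$. The penalty function at this point equals $-t^{k-1}+\rho t^k$, which is negative for small $t$. Hence the origin does not admit an exact penalization.
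\end{example}

Let $p_0(d,D,s)$ be the least number such that the conclusion of Theorem \ref{thm:gap} holds for all $p\in(p_0,1)$ and all data of degree at most $D$. We may add an unused variable and zero terms $\omega_i$ to Example \ref{ex:chain}. For $d\ge3$ and $s\ge1$, the theorem and the example then give
\[
\frac1{2M(d+s+2,D,s)}\le1-p_0(d,D,s)\le D^{-\lfloor(d-1)/2\rfloor}.
\]
For fixed $s$ this shows that $1-p_0=D^{-\Theta(d)}$. We do not determine the constant in the exponent.

\begin{thebibliography}{99}\small

\bibitem{BM} Bierstone, E., Milman, P.D.: Semianalytic and subanalytic sets. Publ. Math. IH\'ES 67, 5--42 (1988)

\bibitem{BCR} Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)

\bibitem{BDL} Bolte, J., Daniilidis, A., Lewis, A.S.: Generic optimality conditions for semialgebraic convex programs. Math. Oper. Res. 36, 55--70 (2011)

\bibitem{Burke} Burke, J.V.: Calmness and exact penalization. SIAM J. Control Optim. 29, 493--497 (1991)

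\bibitem{CGLY} Chen, X., Guo, L., Lu, Z., Ye, J.J.: An augmented Lagrangian method for non-Lipschitz nonconvex programming. SIAM J. Numer. Anal. 55, 168--193 (2017)

\bibitem{CLP} Chen, X., Lu, Z., Pong, T.K.: Penalty methods for a class of non-Lipschitz optimization problems. SIAM J. Optim. 26, 1465--1492 (2016)

\bibitem{Clarke} Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)

\bibitem{Dolgopolik} Dolgopolik, M.V.: A unifying theory of exactness of linear penalty functions. Optimization 65, 1167--1202 (2016)

\bibitem{vdD} van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)

\bibitem{vdDM} van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. 84, 497--540 (1996)

\bibitem{DIL} Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. 26, 513--534 (2016)

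\bibitem{Gab} Gabrielov, A.: Multiplicities of Pfaffian intersections, and the {\L}ojasiewicz inequality. Selecta Math. (N.S.) 1, 113--127 (1995)

\bibitem{GV} Gabrielov, A., Vorobjov, N.: Complexity of computations with Pfaffian and Noetherian functions. In: Normal Forms, Bifurcations and Finiteness Problems in Differential Equations, pp. 211--250. Kluwer, Dordrecht (2004)

\bibitem{GY} Guo, L., Ye, J.J.: Necessary optimality conditions and exact penalization for non-Lipschitz nonlinear programs. Math. Program. 168, 571--598 (2018); arXiv:1701.04087

\bibitem{HM} Han, S.-P., Mangasarian, O.L.: Exact penalty functions in nonlinear programming. Math. Program. 17, 251--269 (1979)

\bibitem{KM} Kruger, A.Y., Mehlitz, P.: Optimality conditions, approximate stationarity, and applications -- a story beyond Lipschitzness. ESAIM Control Optim. Calc. Var. 28, 42 (2022)

\bibitem{LPR} Luo, Z.-Q., Pang, J.-S., Ralph, D.: Mathematical Programs with Equilibrium Constraints. Cambridge University Press, Cambridge (1996)

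\bibitem{MY} Meng, K.W., Yang, X.Q.: Optimality conditions via exact penalty functions. SIAM J. Optim. 20, 3208--3231 (2010)

\bibitem{Mignot} Mignot, F.: Contr\^ole dans les in\'equations variationelles elliptiques. J. Funct. Anal. 22, 130--185 (1976)

\bibitem{RW} Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)

\bibitem{SR} Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. 4, 425--430 (1979)

\bibitem{WGWL} Wang, H., Gao, Y., Wang, J., Liu, H.: Constrained optimization involving nonconvex $\ell_p$ norms: optimality conditions, algorithm and convergence. arXiv:2110.14127 (2021)

\bibitem{YCX} Yang, L., Chen, X., Xiang, S.: Sparse solutions of a class of constrained optimization problems. arXiv:1907.00880 (2019)

\bibitem{YM} Yang, X.Q., Meng, Z.Q.: Lagrange multipliers and calmness conditions of order $p$. Math. Oper. Res. 32, 95--101 (2007)

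\end{thebibliography}

\end{document}
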